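# Closed Walks Suffice: The Threshold for Universal Graph Identification on Iterated Line Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated line graph transformation is known to let the three-dimensional Weisfeiler–Leman test (3-WL) distinguish all non-isomorphic graphs, while 1-WL gains nothing from it. We determine where universality begins between these two tests. Record at each vertex only its 1-WL color and its number of closed walks of each length. We prove that these data, taken on the original graph and one sufficiently deep iterate, separate every non-isomorphic pair. In particular, regular graphs are determined among regular graphs by the eigenvalues and angles of their iterated line graphs. We then prove a matching obstruction. Homomorphism counts from a class closed under taking minors and adding leaves become universal exactly when the class contains every bouquet of cycles. On regular graphs, this criterion holds for every minor-closed class. When it fails, one pair of connected 3-regular graphs remains indistinguishable at all depths.

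## 1 Introduction

A graph neural network (GNN) can be made more expressive by changing its architecture or by transforming its input. Anonymous (2027) proves that the second route can remove every limitation: for any two non-isomorphic graphs $G,H$, 3-WL distinguishes the iterated line graphs $L^r(G)$ and $L^r(H)$ for some $r\ge0$. In contrast, graphs that are equivalent under 1-WL stay equivalent at every depth (Yang, 2026). Kunisky & Sawczuk (2026) determine, for each WL dimension, which equivalence of the original graphs guarantees equivalence after one step.

These results locate the onset of universality between 1-WL and 3-WL. Many practical models lie in this gap, including message passing with cycle counts, walk encodings or spectral features. The known universality proof does not cover them, because it uses the whole coherent algebra of vertex pairs. We therefore ask what a model must be able to count for line graph iteration to make it universal.

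Homomorphism counts make the question precise. Counts from forests correspond to 1-WL, and counts from graphs of treewidth at most two correspond to 3-WL (Dvořák, 2010; Dell et al., 2018). Both classes are closed under taking minors and adding leaves. We answer the question for all classes with these two properties. The deciding patterns are the *bouquets*, which consist of cycles meeting in one vertex.

Counting bouquets amounts to listing the closed-walk counts of each vertex. This list is equivalent to the classical invariant of eigenvalues and angles (Cvetković et al., 1997; Arvind et al., 2024). It is much weaker than 3-WL on the original graph. We show that in a deep iterate, the closed walks at one suitably chosen vertex, together with its 1-WL color, encode the entire original graph.

**Contributions.**

1. We prove that 1-WL colors and closed-walk counts on iterated line graphs identify all graphs. This implies the universality theorem for 3-WL (Section 3.1).
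2. We construct pairs that no depth separates when the patterns have boundedly many independent long cycles (Section 3.2).
3. We combine these results into an exact criterion for universality (Section 3.3) and apply it to graph encoders (Section 4).

## 2 Background and Notation

Graphs are finite and simple. The line graph $L(X)$ has vertex set $E(X)$, with two edges adjacent when they share an endpoint. Write $A_X,D_X,B_X$ for the adjacency, degree and unsigned incidence matrices. Then

$$B_X^{\mathsf T}B_X=A_{L(X)}+2I,\qquad B_XB_X^{\mathsf T}=A_X+D_X. \tag{1}$$

Every neighborhood in a line graph is a union of two cliques. Line graphs are therefore *claw-free*: they have no induced $K_{1,3}$. A graph is *prolific* if it is connected and is not a path, a cycle or the claw. We write $\delta_v$ for the indicator vector of $v$.

**Closed-walk signatures.** Let $\chi(v)$ be the stable 1-WL color of $v$. The color classes form the coarsest equitable partition. Colors in different graphs are compared in their disjoint union. Define

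$$\sigma(v)=\big(\chi(v),\,(A_X^k(v,v))_{k\ge1}\big),\qquad \Sigma(X)=\{\!\{\sigma(v):v\in V(X)\}\!\}.$$

No refinement is performed after the walks are counted. Following Anonymous (2027), 3-WL denotes folklore refinement of ordered pairs. It determines $\Sigma$ (Arvind et al., 2024).

**Pattern classes.** Write $G\equiv_{\mathcal F}H$ if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal F$. We call $\mathcal F$ *line-universal* on a class of graphs if every non-isomorphic pair $G,H$ in that class satisfies $L^r(G)\not\equiv_{\mathcal F}L^r(H)$ for some $r\ge0$. A class is *leaf-closed* if it is closed under attaching a new vertex of degree one. A *bouquet* is a union of cycles that share one vertex and are otherwise disjoint.

The *long-cycle rank* $\rho_\ell(F)$ is the dimension over $\mathbb F_2$ of the cycle space of $F$ modulo the span of its cycles of length at most $\ell$.

## 3 The Threshold for Universal Identification

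We first show that closed walks suffice. We then give the obstruction and show that the two results meet.

### 3.1 One vertex identifies the graph

**Theorem 1 (Identification from one vertex).** *Let $\mathcal K$ be a finite set of pairwise non-isomorphic prolific graphs, and let $G\in\mathcal K$. For every sufficiently large $r$, there is a vertex $h$ of $L^r(G)$ with the following property. No vertex of any $L^r(H)$ with $H\in\mathcal K\setminus\{G\}$ has both the same stable color as $h$ and the same closed-walk counts of lengths $1,\dots,r+1$.*

*Proof idea.* A vertex $h$ has weighted ancestors at every earlier depth. Each further walk length reveals one number about the next lower depth: the sum of the weight products over adjacent ancestors. We choose $h$ so that this number determines which ancestors are adjacent. Whitney's theorem then gives the ancestors one depth lower, and the process repeats until they cover a whole iterate of $G$ (Appendices B.1–B.4). □

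**Theorem 2 (Universal identification by closed walks).** *If $G\not\cong H$, then either $\Sigma(G)\ne\Sigma(H)$, or $\Sigma(L^r(G))\ne\Sigma(L^r(H))$ for all sufficiently large $r$.*

Appendix B.5 derives this by counting components. In a regular graph the stable color records only the degree. Two regular graphs whose iterates have the same eigenvalues and angles at every depth are therefore isomorphic.

### 3.2 Which patterns fail at every depth?

**Theorem 3 (Bounded long-cycle rank never suffices).** *For all $t\ge1$ and $\ell\ge3$, there are connected non-isomorphic 3-regular graphs $G,H$ such that*

$$\hom(F,L^r(G))=\hom(F,L^r(H))$$

*for every $r\ge0$ and every $F$ whose components have $\rho_\ell<t$.*

*Proof idea.* We adapt the covering method of Gassmann (1926) and Sunada (1985). The graphs $G,H$ cover one base graph, and short closed walks in the base lift to closed walks. A map from $F$ to the base has equally many lifts to $G$ and $H$ unless $F$ has $t$ independent long cycles. Line transformation preserves this structure (Appendix B.6). □

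### 3.3 Bouquets are the exact threshold

**Theorem 4 (Dichotomy).** *Let $\mathcal F$ be a minor-closed class.*

1. *If $\mathcal F$ omits a bouquet, there are connected non-isomorphic 3-regular graphs $G,H$ with $L^r(G)\equiv_{\mathcal F}L^r(H)$ for every $r\ge0$.*
2. *If $\mathcal F$ contains every bouquet, it is line-universal on regular graphs. If it is also leaf-closed, it is line-universal on all graphs.*

*Proof idea.* A connected graph of large long-cycle rank has a large bouquet as a minor, so Theorem 3 gives the first part. Counts of bouquets with a tree attached at the center are the moments of the multiset $\Sigma$, so Theorem 2 gives the second (Appendix B.7). □

For example, cacti and outerplanar graphs form line-universal classes on all graphs. Classes of bounded circumference do not, although they can have any prescribed treewidth.

## 4 Consequences for Graph Encoders

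The line graph adapter of Anonymous (2027) sends $G$ to the concatenation $f(G)\oplus f(L^r(G))$. Its guarantee was proved for encoder families equivalent to 3-WL. Theorem 2 weakens this requirement.

**Corollary 5 (Universal adapters).** *Suppose a family of encoders separates every pair of graphs with different $\Sigma$. Then its adapters separate each non-isomorphic pair at all sufficiently large depths.*

**Models that become universal.** The corollary applies to injective message passing (Xu et al., 2019) with closed-walk counts as input features, as proposed by You et al. (2021), provided the walk length may grow. Such a model keeps one state per vertex. The Laplacian can replace the adjacency matrix in Theorems 1 and 2 (Appendix B.2), so the diagonal of the heat kernel, as a function of time, serves equally well.

**Models that do not.** Theorem 3 covers the following invariants, separately or together:

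- 1-WL and the adjacency spectrum, which are determined by counts of trees and cycles.
- Sums over vertices of bounded-degree polynomials in the closed-walk counts.
- 1-WL initialized with homomorphism counts from finitely many connected rooted patterns. This is determined by counts of trees with those patterns attached (Barceló et al., 2021), which have $\rho_\ell=0$ for a fixed $\ell$.

Thus Theorem 2 needs both unbounded walk lengths and moments of unbounded order.

## 5 Discussion and Conclusion

Within the classes of Theorem 4, universality under line graph iteration is decided by the ability to count arbitrarily many long cycles through one vertex. Pair refinement is unnecessary, and no fixed collection of substructure counts can replace this ability.

The results concern exact distinguishing power. The depth in our construction is very large and is not optimized. We also leave open whether leaf-closure can be dropped from Theorem 4 for irregular graphs. It would be enough to remove the 1-WL color from Theorem 2.

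## A Proof Roadmap and Cited Results

### A.1 Proof roadmap

Appendix B.1 shows that, in deep iterates, the color of an edge determines the colors of its endpoints. Appendix B.2 extracts one number per depth from the closed walks. Appendix B.3 constructs a vertex for which these numbers can be decoded, and Appendices B.4–B.5 carry out the identification. Appendices B.6–B.7 prove the obstruction and the dichotomy.

The description of line vertices by their ancestors follows Knor & Niepel (1998). Our weights are the columns of the ancestry matrices of Anonymous (2027). Bamberger (2022) also uses covers to construct pairs that are hard for 1-WL.

### A.2 Cited results

**(F1)** The iterates of a prolific graph are connected, and their minimum degree tends to infinity (Hartke & Higgins, 2003).

**(F2)** Connected graphs with isomorphic line graphs are isomorphic, except for $K_3$ and $K_{1,3}$. If $Y,Y'$ are connected and $Y$ has at least five vertices, every isomorphism $L(Y)\to L(Y')$ is induced by an isomorphism $Y\to Y'$ (Whitney, 1932; Jung, 1966). By inspection, this also holds when $Y$ is a shorter path with at least one edge.

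**(F3)** Two vertices have the same stable color exactly when they receive equally many rooted homomorphisms from each rooted tree (Dvořák, 2010; Dell et al., 2018). Equivalently, their rooted universal covers are isomorphic.

## B Proofs of the Main Results

### B.1 Recovering endpoint colors

Coloring each edge by the multiset of its endpoint colors gives an equitable partition of the line graph. Endpoint colors therefore always determine the stable color of an edge. The converse can fail (Yang, 2026). We show that it holds at large depth for graphs that never become regular.

**Lemma 6 (Many degrees in one clique).** *If $G$ is prolific and has no regular iterate, every sufficiently deep iterate contains a clique whose vertices have at least 56 distinct degrees.*

*Proof.* Call $x(v)=d(v)-2$ the value of $v$, so that $x(uv)=x(u)+x(v)$. Let $S$ be a clique with at least two values, and choose $a,b\in S$ of least and greatest value. The vertices $\{ab,ac\}$ and $\{ab,bc\}$, for $c\in S\setminus\{a,b\}$, form a clique $S^*$ two depths later. Up to a common summand, its values are $x(a)+x(c)$ and $x(b)+x(c)$. These two lists share at most one value. Hence:

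1. If $S$ has $k$ values, then $S^*$ has at least $2k-5$.
2. If some value occurs at least ten times in $S$, then two values occur at least nine times each in $S^*$.
3. If all $k$ values of $S$ occur at least $\mu\ge2$ times, then $S^*$ has $2k-1$ values, each occurring at least $\mu-1$ times.

For large $j$, (F1) places every edge of $L^j(G)$ in a clique of size at least 550. Choose an edge whose ends have different degrees. If its clique has at least 56 values, apply (1) seven times. Otherwise apply (2), restrict to the two frequent values, and apply (3) six times to obtain 65 values. Either case gives the required clique in $L^{j+14}(G)$. □

**Lemma 7 (Endpoint colors).** *Let $X$ be a line graph in which every component has a vertex whose neighbors have at least 55 distinct degrees. Edges with the same stable color in $L(X)$ have the same multiset of endpoint colors in $X$.*

*Proof.* Put $B=B_X$. Every component contains a triangle, so $B^{\mathsf T}$ is injective and $Q=BB^{\mathsf T}$ is invertible. Let $P$ be the matrix that averages over the stable color classes $E_\gamma$ of $L(X)$. Equitability and (1) show that $P$ commutes with $B^{\mathsf T}B$. Thus $\Pi=Q^{-1}BPB^{\mathsf T}$ is symmetric and satisfies $\Pi B=BP$. Injectivity of $B^{\mathsf T}$ then gives $\Pi^2=\Pi$ and $\Pi\mathbf 1=\mathbf 1$.

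Call $p_v=\Pi\delta_v$ the *type* of $v$, and note that $p_v(w)=p_w(v)$. Let $n_\gamma(w)$ count the edges of color $\gamma$ at $w$. For an edge $uv$ of color $\gamma$, the identity $\Pi B=BP$ reads

$$p_u+p_v=\frac{n_\gamma}{|E_\gamma|},\qquad\text{equivalently}\qquad p_w(u)+p_w(v)=\frac{n_\gamma(w)}{|E_\gamma|}\ \text{ for all }w. \tag{2}$$

The type of a vertex therefore determines its numbers $n_\gamma$ and the type at the other end of each incident $\gamma$-edge. So the types form an equitable partition, and equal types imply equal stable colors. It suffices to show that all edges of one color join the same pair of types.

Let $\operatorname{Col}(w)$ be the set of edge colors at $w$, and let $k(w)$ count the types among its neighbors. Choose a linear functional that separates the types, and write $\phi(v)$ for its value on $p_v$. By (2), the *value* $\phi(u)+\phi(v)$ of an edge depends only on its color. Thus $k(w)$ is the number of values in $\operatorname{Col}(w)$.

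By (2), the vertices where $p_w<0$ form an independent set. If $p_w(z)>0$ and an edge $zz'$ has color outside $\operatorname{Col}(w)$, then $p_w(z')<0$. Since $X$ is claw-free, we obtain:

> (∗) If $p_w(z)>0$, at most two edges at $z$ have colors outside $\operatorname{Col}(w)$. There are none if $p_w\ge0$.

The hypothesis of (∗) is symmetric in $w$ and $z$.

*Step 1: if $k(u)\ge53$, then $p_u\ge0$.* Suppose $p_w(u)<0$ for some $w$, and put $U=\{z:p_w(z)>0\}$. Every neighbor of $u$ lies in $U$. Let $s_1,\dots,s_q$ be the distinct values of edges inside $U$, and let $\gamma_i$ be the color of one such edge of value $s_i$. Then $\gamma_i\in\operatorname{Col}(w)$. By (∗), that edge meets at most four edges with colors outside $\operatorname{Col}(w)$. By equitability, every $\gamma_i$-edge has this property.

Fix $z\in U$. By (∗), all but at most two of the $\gamma_i$ occur at $z$. For each that occurs, choose a $\gamma_i$-edge $zz_i$. Any edge with both ends outside $U$ has color outside $\operatorname{Col}(w)$, by (2). Hence a vertex $z_i\notin U$ has at most four neighbors outside $U$. Each of the two cliques covering the neighborhood of $z$ therefore contains at most five such vertices. It follows that $s_i-\phi(z)\in\phi(U)$ for all but at most twelve indices $i$.

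Put $s=\min\phi(U)+\max\phi(U)$. Choosing $z$ with maximum $\phi$ gives $s_i\ge s$ with at most twelve exceptions. Choosing the minimum gives $s_i\le s$ with at most twelve exceptions. Thus $q\le25$. A clique inside $U$ then has at most 26 types, so $k(u)\le52$. This proves Step 1.

*Step 2: every component has a pure vertex.* Call $v$ *pure* if $p_v$ is supported on vertices of the same type as $v$. The set $R=\{v:k(v)\ge55\}$ meets every component. Suppose $v\in R$ and $p_v(z)>0$. Then $k(z)\ge53$ by (∗), so $p_z\ge0$. Now (∗) gives $\operatorname{Col}(v)\subseteq\operatorname{Col}(z)$, and hence $z\in R$.

Thus $\Pi$ has a diagonal block on $R$ that is nonnegative, symmetric, stochastic and idempotent. By Perron–Frobenius, each of its irreducible blocks has rank one and therefore equal columns. Every vertex of $R$ is pure.

*Step 3: purity spreads.* Let $v$ be pure and let $vv'$ have color $\gamma$. By (2), $p_v$ has positive sum on every $\gamma$-edge. Each such edge therefore has one end of type $p_v$ and, again by (2), the other of type $p_{v'}$. So $p_{v'}=n_\gamma/|E_\gamma|-p_v$ is supported on these two types. If they differ and $z$ has type $p_v$, then $p_{v'}(z)=p_v(v')=0$. Thus $v'$ is pure. All vertices are therefore pure, and each edge color joins a single pair of types. □

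### B.2 What closed walks reveal about ancestors

Let $X_j=L^j(X_0)$, with adjacency matrix $A_j$ and incidence matrix $B_j$. For $h\in V(X_r)$, define weights by

$$c_r=\delta_h,\qquad c_j=B_jc_{j+1}.$$

The support $S_j$ of $c_j$ is the set of *ancestors* at level $j$. Let $Y_j\subseteq X_j$ have vertex set $S_j$ and edge set $S_{j+1}$, with $Y_r$ the single vertex $h$. We have $X_{j+1}[S_{j+1}]=L(Y_j)$, so every $Y_j$ is connected by downward induction. Conversely, connected subgraphs $Y_j$ with $V(Y_{j+1})=E(Y_j)$, ending in one vertex, describe the ancestors of that vertex.

A *chord* at level $j$ is an edge of $X_j[S_j]$ outside $Y_j$. The *cost* of a pair $uv$ in $S_j$ is $c_j(u)c_j(v)$.

Use primes for a second vertex $h'\in V(X_r)$. A *matching down to level $j$* consists of color-preserving bijections $f_i:S_i\to S_i'$, for $j\le i\le r$, with $f_{i+1}(\{u,v\})=\{f_i(u),f_i(v)\}$. A matching preserves weights.

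**Lemma 8 (Chord costs).** *Suppose $h,h'$ have a matching down to level $j$ and equally many closed walks of length $r-j+1$. Then their chords at level $j$ have equal total cost.*

*Proof.* A *color matrix* is a diagonal matrix that is constant on stable color classes. Let $\mathcal W_i^k$ be the span of products of $A_i$ and color matrices with at most $k$ factors $A_i$.

If $\Lambda$ is a color matrix on $X_{i+1}$, then $B_i\Lambda B_i^{\mathsf T}\in\mathcal W_i^1$. Indeed, its entry on an edge depends only on the endpoint colors, and its diagonal is a color matrix by equitability. Substituting (1) gives two facts for $k\ge0$:

- Each member of $\mathcal W_{i+1}^{k+1}$ is a color matrix plus a sum of terms $\Lambda B_i^{\mathsf T}MB_i\Lambda'$, with color matrices $\Lambda,\Lambda'$ and $M\in\mathcal W_i^k$.
- $A_{i+1}^{k+2}=B_i^{\mathsf T}(A_i^{k+1}+M)B_i+M'$ for some $M\in\mathcal W_i^k$ and $M'\in\mathcal W_{i+1}^{k+1}$.

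For a matrix $M$ on $X_i$, define $\Delta M(u,v)=M(u,v)-M(f_i(u),f_i(v))$ on $S_i\times S_i$. The matching gives

$$\Delta(\Lambda B_i^{\mathsf T}MB_i\Lambda')=\Lambda B_i^{\mathsf T}(\Delta M)B_i\Lambda',$$

with the matrices on the right restricted to ancestors. By the first fact and induction, $\Delta$ vanishes on $\mathcal W_i^{i-j}$ for $j\le i\le r$. The second fact then gives $\Delta A_{i+1}^{i-j+2}=B_i^{\mathsf T}(\Delta A_i^{i-j+1})B_i$. Hence

$$A_r^{r-j+1}(h,h)-A_r^{r-j+1}(h',h')=c_j^{\mathsf T}(\Delta A_j)c_j.$$

The right side is twice the difference of the chord costs. □

Since $(A_r-D_{X_r})^{k+1}-A_r^{k+1}\in\mathcal W_r^k$, the lemma also holds for diagonal entries of Laplacian powers.

### B.3 A vertex whose ancestors can be decoded

Fix $G\in\mathcal K$ as in Theorem 1. By (F1) and Lemma 6, choose $j_0\ge2$ so that the following holds for all $H\in\mathcal K$ and $j\ge j_0-2$. The graph $L^j(H)$ has minimum degree at least six. It is regular if $H$ has a regular iterate, and otherwise it contains a clique with 56 distinct degrees.

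Put $X=L^{j_0}(G)$. In this subsection and the next, levels are counted from $X$. We speak of the *regular case* or the *irregular case* according to whether $X$ is regular.

#### B.3.1 The bottom level

**Lemma 9 (An odd spanning trail).** *The graph $X$ has a closed trail of odd length $m\ge5$ through all its vertices, and an edge $e_*$ outside the trail. In the irregular case, no trail edge has the color of $e_*$ in $L(X)$.*

*Proof.* Write $X=L(Z)$ with $Z=L^{j_0-1}(G)$. For $z\in V(Z)$, let $K_z$ be the clique of $X$ formed by the edges at $z$. These cliques partition $E(X)$. Remove one vertex from one clique, keeping it in its other clique, and choose a spanning cycle in each resulting clique.

The union of these cycles spans $X$, has even degrees, and has $2|E(Z)|-1$ edges. It is connected because every edge of $Z$ lies in a triangle, so $Z$ has no bridge. An Euler tour gives the trail. In the regular case, take any unused edge as $e_*$.

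In the irregular case, choose $z_0\in V(Z)$ with neighbors of at least five colors, including neighbors $y_1,y_2$ of different colors. Let $a,b$ be the colors of $z_0y_1,z_0y_2$ in $X$. By Lemma 7, $a\ne b$, and any $K_z$ containing both colors has $\chi(z)=\chi(z_0)$. Such a clique has at least three vertices of other colors, and at least two after the removal. We can therefore choose every cycle so that $a$ and $b$ are never consecutive. Let $e_*$ join $z_0y_1$ to $z_0y_2$, and apply Lemma 7 to $X$. □

Let $Y_0$ consist of the trail and $e_*$. Consecutive trail edges form an $m$-cycle in $L(X)$. Attach $e_*$ as a leaf to one trail edge that it meets, and call the resulting subgraph $Y_1$.

#### B.3.2 Moving the leaf

The line graph of a cycle with a leaf is a cycle with one extra vertex joined to two consecutive vertices. Keeping either of those two edges gives a cycle with a leaf again. We use this choice $N$ times.

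Index these levels by a *time* $t\in\{0,\dots,N\}$ that runs downward: time $t$ is level $N+1-t$. Label the cycle at time $t$ by the residues of parity $t+1$ in $\mathbb Z_{2m}$. The edge between $y-1$ and $y+1$ becomes the vertex $y$ one level higher. Every sequence of attachment points $a_0=-1,a_1,\dots,a_N$ with $a_{t+1}=a_t\pm1$ can be realized, by labeling $Y_1$ so that its leaf is at $a_N$. For $t<N$, the only chord joins the leaf to

$$b_t=2a_{t+1}-a_t,$$

which is one of the two cycle neighbors $a_t\pm2$ of $a_t$.

At level $N+1$, call the leaf $z_0$, and let $z_i$ be the vertex at position $1-2i$ for $1\le i\le m+1$. Thus $z_{m+1}=z_1$. Let $Y_{N+2}$ be the path $e_0e_1\cdots e_m$, where $e_i=z_iz_{i+1}$. Its iterated line graphs are the remaining $Y_j$, ending in one vertex $h$ at level $r=N+m+2$.

In the irregular case, every $S_j$ with $j\ge1$ has a vertex whose color occurs nowhere else in $S_j$. At level one this is $e_*$. It is a leaf of $Y_1$, so Lemma 7 passes the property to its incident edge, and so on through the leaves and path ends.

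The vertex $e_i$ has weight $\binom mi$. At each level $1,\dots,N+1$ the leaf has weight one. Let $w_t$ be the cycle weights at time $t$, extended by zero to $\mathbb Z_{2m}$. With $(Mw)(y)=w(y-1)+w(y+1)$, we have

$$w_{t+1}=Mw_t+\delta_{a_{t+1}}. \tag{3}$$

Initially $w_0(\pm(2i-1))=\binom{m+1}{i}$ for $1\le i\le(m+1)/2$, except that $w_0(-1)=m+2$.

#### B.3.3 Making the chords unique

Call level $j$ *rigid* if no other set of pairs with the same total cost as the chords can be added to $Y_j$ to give a claw-free graph. Levels above $N+2$ have no chords, so they are rigid.

**Lemma 10 (Rigid trajectories).** *For every sufficiently large $N$, some attachment sequence makes all levels $0,\dots,N+1$ rigid.*

*Proof.* We first give two sufficient conditions at a time $t<N$. A claw-free extension of the cycle with a leaf must join two of the three neighbors of $a_t$. These three pairs cost $w_t(a_t-2)$, $w_t(a_t+2)$ and their product. The level is therefore rigid under either condition below.

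- **(R1)** The vertex $b_t$ is strictly lighter than the other cycle neighbor of $a_t$. The chord is then the unique cheapest way to destroy the claw.
- **(R2)** The cycle weights satisfy $2\le\min w_t$ and $\max w_t<2\min w_t$, and $w_t(a_t-2)\ne w_t(a_t+2)$. Any two added edges then cost too much, as does any edge between cycle vertices. A single added edge must join the leaf to $a_t\pm2$, and its cost determines which.

*The standard sequence.* For $t\ge1$, set $a_t=0$ for odd $t$ and $a_t=1$ for even $t$. For $0\le y\le m$, define

$$\alpha_t(y)=w_t(-y)-w_t(y),\qquad \beta_t(y)=w_t(1+y)-w_t(1-y).$$

Both vanish at $0$ and $m$. By (3), a step replaces each interior value by the sum of its two neighbors, with one correction. One is subtracted from $\alpha_{t+1}(1)$ if $t$ is odd, and from $\beta_{t+1}(1)$ if $t$ is even.

The initial weights give $\alpha_1=\delta_2$, $\beta_0\ge0$ and $\beta_0(2)\ge1$. Let $g$ be $\alpha_t$ at an odd time or $\beta_t$ at an even time, and suppose $g\ge0$ and $g(2)\ge1$. Its next two iterates $g',g''$ satisfy

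$$g'(1)=g(2)-1,\qquad g''(2)=2g(2)+g(4)-1,\qquad g''(4)\ge g(2).$$

Both are nonnegative, and $g''(2),g''(4)\ge1$. By induction, $\alpha_t,\beta_t\ge0$ for all $t\ge1$. Moreover, $\alpha_t(2)$ at odd times and $\beta_t(2)$ at even times are positive and tend to infinity.

This proves (R1) for $t\ge1$, since $b_t=2$ at odd times and $b_t=-1$ at even times. At time zero, $b_0=1$ and $w_0(1)=m+1<\binom{m+1}2=w_0(-3)$, so (R1) holds there too.

*Switches near the end.* A *switch* changes $a_t$ from $1$ to $-1$ at an even time, or from $0$ to $2$ at an odd time. Switches at nonconsecutive times give another valid sequence. Fix $K$, and allow switches only at times $N-K,\dots,N-1$. We claim that all times $t<N$ remain rigid when $N$ is large.

Times before $N-K-1$ are unaffected. For the standard sequence,

$$
\begin{aligned}
w_t(4)-w_t(0)&=\beta_t(3)+\alpha_t(2)+\beta_t(1)&&(t\text{ odd}),\\
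w_t(-3)-w_t(1)&=\alpha_t(3)+\beta_t(2)+\alpha_t(1)&&(t\text{ even}).
\end{aligned}
$$

Thus $|w_t(a+2)-w_t(a-2)|$ tends to infinity at both the standard and the switched position $a$. Also,

$$2^{-t}w_t=(M/2)^tw_0+\sum_{s=1}^t2^{-s}(M/2)^{t-s}\delta_{a_s}.$$

Simple random walk on $\mathbb Z_{2m}$ approaches the uniform distribution on its parity class, so the ratio of the largest and smallest cycle weights tends to one. The switches change each weight by at most $2^{K+1}$, independently of $N$. Hence (R2) holds at the remaining times.

*The last two levels.* It remains to choose the switches so that levels one and zero are rigid. It suffices that, on each of $S_1$ and $S_0$, distinct sets of pairs have distinct total costs.

Regard $c_1$ and $c_0=B_0c_1$ as affine functions of $w=w_N$. Let $\Phi(w)$ be the product of all expressions

$$\sum_{\{u,v\}\subseteq S_j}\varepsilon_{uv}\,c_j(u)c_j(v),\qquad j\in\{0,1\}, \tag{4}$$

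where the coefficients $\varepsilon_{uv}\in\{0,\pm1\}$ are not all zero. Its degree is at most a constant $D$ independent of $N$. We need $\Phi(w_N)\ne0$.

Every possible $w_N$ lies on the hyperplane $\mathcal H$ given by $\sum_y w(y)=2^{r-1}-1$. The trail is connected, spanning and non-bipartite, so its incidence matrix has full row rank. Thus $w\mapsto c_0$ maps $\mathcal H$ onto the hyperplane $\sum_v c_0(v)=2^r$.

Each factor (4) is a nonzero polynomial of degree at most two, in $w$ or in $c_0$, with no squares and no constant term. Such a polynomial cannot vanish on a hyperplane $\sum x_i=s$ with $s\ne0$. Otherwise it would equal $(\sum x_i-s)(\sum\lambda_ix_i+\mu)$, and its square and constant coefficients would force all $\lambda_i$ and $\mu$ to vanish. So $\Phi$ is a nonzero polynomial on $\mathcal H$.

By (3), the effects of switches add. A switch at time $t$ adds to $w_N$ the vector

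$$M^{N-t-1}(\delta_{-2}-\delta_2)\quad(t\text{ even}),\qquad M^{N-t}(\delta_2-\delta_0)\quad(t\text{ odd}).$$

Call a set of $m$ successive even times and $m$ successive odd times a *block*. We show that the vectors of one block span the direction space of $\mathcal H$.

The eigenvalues $2\cos(\pi k/m)$ of $M$ are nonzero because $m$ is odd. By Cayley–Hamilton, the span of a block is $M^{N-1}W$, where $W$ is the least $M^2$-invariant space containing $\delta_{-2}-\delta_2$ and $\delta_2-\delta_0$. Within the functions on even positions, $W^\perp$ is spanned by eigenvectors $g$ of $M^2$ with $g(-2)=g(0)=g(2)$. The eigenvector recurrence forces $g=0$ if $g(0)=0$. Otherwise it forces the eigenvalue to be $4$ and $g$ to be constant. Hence $W$ consists of all functions of sum zero, and $M^{N-1}W$ is the required direction space.

Choose $D$ disjoint blocks with no two chosen times consecutive. They fit among the last $K$ times for some $K$ independent of $N$. Let $d\le D$ be the degree of $\Phi$ on $\mathcal H$. If $d=0$, no switch is needed. Otherwise the $d$-fold finite difference of $\Phi$ is a nonzero multilinear form in its $d$ directions. It is therefore nonzero for some choice of one switch from each of the first $d$ blocks. This difference is a signed sum of the values of $\Phi$ over the subsets of those switches. One subset gives $\Phi(w_N)\ne0$. □

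### B.4 Proof of Theorem 1

Take $h$ from Lemma 10. Its construction does not depend on which $H\in\mathcal K$ is compared with $G$, and its level $r=N+m+2$ can be any sufficiently large integer. Put $X'=L^{j_0}(H)$. Suppose $h'\in V(L^r(X'))$ has the color of $h$ and the same closed-walk counts through length $r+1$. We work in the iterates of $X_0=X\sqcup X'$ and prove $G\cong H$.

By (F3), $X$ and $X'$ are either both regular of the same degree or both irregular. In the first case each level has one color. In the second, Lemma 7 applies at every level. Edge colors and multisets of endpoint colors thus determine each other throughout.

Start with the matching $f_r(h)=h'$, and suppose it has been extended down to level $j$.

*Recovering adjacency.* Pull the chords of $h'$ back through $f_j$. They extend $Y_j$ to a claw-free graph, and by Lemma 8 they have the same total cost as the chords of $h$. At a rigid level the two chord sets coincide, so $f_j$ is an isomorphism $X_j[S_j]\to X_j[S_j']$.

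The only other level is $j=N+2$. Its chords are $e_0e_m$ and $e_1e_m$, with costs $1$ and $m$. The pair $e_0e_{m-1}$ also costs $m$. Every other pair outside the path costs at least $\binom m2>m+1$. The only alternative chord set is therefore the mirror image $\{e_0e_m,e_0e_{m-1}\}$.

In the regular case, reversing the path gives a matching of $h$ with itself down to this level. Composing with it corrects the mirror image. In the irregular case the mirror image cannot occur. The edge $f_j(e_0)$ has an endpoint with the color of $z_0$, and no other $f_j(e_i)$ has an endpoint of that color. All its neighbors in $S_j'$ thus contain its other endpoint and form a clique. In the mirror image, its neighbors $f_j(e_1)$ and $f_j(e_m)$ are not adjacent.

*Descending one level.* For $j\ge1$, we now have an isomorphism $f_j:L(Y_{j-1})\to L(Y_{j-1}')$. The graph $Y_{j-1}$ is a path or has at least five vertices. By (F2), $f_j$ is induced by an isomorphism $f_{j-1}:Y_{j-1}\to Y_{j-1}'$.

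We check that $f_{j-1}$ preserves colors. It preserves the multiset of endpoint colors on each edge. The regular case is immediate, and if $Y_{j-1}$ is a single edge we choose the appropriate orientation. Otherwise $S_j$ has at least two vertices, one of them uniquely colored. Some two adjacent edges of $Y_{j-1}$ then have different color pairs. Their shared vertex has the only color common to both pairs, so its color is preserved. Preservation spreads along edges to all of the connected graph $Y_{j-1}$.

*Conclusion.* At level zero, $S_0=V(X)$. Thus $f_0$ embeds $X$ as an induced subgraph of $X'$. It preserves colors and hence degrees. Since $X'$ is connected, $X\cong X'$. By (F1), no iterate of a prolific graph is a triangle or a claw. Applying (F2) repeatedly gives $G\cong H$. □

### B.5 Proof of Theorem 2

The signature of a vertex depends only on its component. Let $\mathcal K$ contain one copy of each prolific component of $G\sqcup H$. Suppose some $C\in\mathcal K$ has different multiplicities in $G$ and $H$. For large $r$, Theorem 1 gives a signature that occurs in $L^r(C)$ and in the $r$th iterate of no other member of $\mathcal K$. It does not occur in iterates of paths, cycles or claws, whose degrees are bounded. Its multiplicities in $\Sigma(L^r(G))$ and $\Sigma(L^r(H))$ therefore differ.

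Otherwise $G$ and $H$ differ only in their path, cycle and claw components. No two non-isomorphic graphs of these kinds share a vertex signature. By (F3), the color identifies each finite tree and separates it from cycles. For $n<n'$, closed walks of length $n$ separate the vertices of $C_n$ from those of $C_{n'}$. Cancelling the common prolific components gives $\Sigma(G)\ne\Sigma(H)$. □

### B.6 Proof of Theorem 3

Put $T=\mathbb F_2^t$. The next lemma combines Burnside's table of marks with the classical construction of Gassmann pairs inside a symmetric group.

**Lemma 11 (Two subgroups).** *There are a finite symmetric group $\Gamma$ and non-conjugate subgroups $T_1,T_2\cong T$ with the following property. If $K\le\Gamma$ has no surjective homomorphism onto $T$, then $|\{g\in\Gamma:gKg^{-1}\subseteq T_i\}|$ is the same for $i=1,2$.*

*Proof.* A subgroup $U\le T$ fixes $|T:W|$ points of $T/W$ if $U\le W$, and none otherwise. These numbers form an invertible triangular matrix. Some integer combination of the sets $T/W$ therefore has fixed-point count zero for every proper subgroup and nonzero for $T$. Separate its positive and negative parts, and add a regular orbit to each.

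We obtain two faithful $T$-sets of equal size $n$, and hence embeddings $\iota_1,\iota_2:T\to\Gamma=\operatorname{Sym}(n)$. Their images $T_1,T_2$ fix different numbers of points, so they are not conjugate. The same triangularity shows that the two sets are isomorphic as $U$-sets for every proper $U<T$. Thus $\iota_1|_U$ and $\iota_2|_U$ are conjugate homomorphisms.

The number in the statement equals

$$\sum_{\psi\in\operatorname{Hom}(K,T)}\big|\{g:gkg^{-1}=\iota_i(\psi(k))\text{ for all }k\in K\}\big|.$$

Every $\psi$ has proper image, so every summand is independent of $i$. □

**The two graphs.** A *diamond* is $K_4$ minus an edge. Replace the $i$th edge of $K_4$, for $1\le i\le6$, by a string of $\ell+i$ diamonds. Connecting edges join the diamonds in series through their degree-two vertices and join the ends of the string to the two branch vertices. This gives a 3-regular base graph.

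Fix a spanning tree of $K_4$ and generators $s_1,s_2$ of $\Gamma$. In two strings outside the tree, choose connecting edges $u_1v_1$ and $u_2v_2$. Take a copy of the base for each $g\in\Gamma$, and replace the copies of $u_iv_i$ by edges from $(g,u_i)$ to $(gs_i,v_i)$. The resulting graph $\widetilde X$ is connected, and $\Gamma$ acts on it from the left.

A closed walk of length at most $\ell$ in the base traverses a subgraph whose only cycles lie inside diamonds. It therefore lifts to closed walks, which means that

$$\operatorname{dist}(v,gv)>\ell\qquad\text{for every vertex }v\text{ and every }g\ne1. \tag{5}$$

Set $G=T_1\backslash\widetilde X$ and $H=T_2\backslash\widetilde X$. Both are simple, connected and 3-regular. Their branch vertices are exactly the vertices in no triangle, and the six kinds of string have different lengths. An isomorphism would thus give a bijection $T_1\backslash\Gamma\to T_2\backslash\Gamma$ between the fibers over one branch vertex that commutes with right multiplication by $s_1$ and $s_2$. This would make $T_1,T_2$ conjugate. Hence $G\not\cong H$.

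**Passing to line graphs.** Property (5) survives line transformation. For an edge $e$ and $g\ne1$,

$$\operatorname{dist}(e,ge)=1+\min_{u,u'\in e}\operatorname{dist}(u',gu)\ge\min_{u\in e}\operatorname{dist}(u,gu).$$

Under (5), the quotient by any subgroup is simple and the quotient map is a covering. Edges of the quotient are edge orbits, and two distinct orbits meet exactly when they have representatives that meet. Quotients therefore commute with $L$. For $Y=L^r(\widetilde X)$, we obtain $L^r(G)=T_1\backslash Y$ and $L^r(H)=T_2\backslash Y$.

**Counting lifts.** Let $F$ be connected with $\rho_\ell(F)<t$. Fix a homomorphism $\varphi:F\to\Gamma\backslash Y$, a vertex $v$ of $F$, and a lift $y$ of $\varphi(v)$. Lifting closed walks defines a homomorphism $\pi_1(F,v)\to\Gamma$ with image $K$.

A surjection $K\to T$ would induce a surjection from the binary cycle space of $F$ onto $T$. By (5), it would vanish on all cycles of length at most $\ell$. This contradicts $\rho_\ell(F)<t$, so Lemma 11 applies to $K$.

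A lift of $\varphi$ to $T_i\backslash Y$ sending $v$ to $T_igy$ exists exactly when $gKg^{-1}\subseteq T_i$, and it is then unique. Since $|T_1|=|T_2|$, the two numbers of lifts agree. Summing over $\varphi$ proves the theorem for connected $F$. Homomorphism counts multiply over the components of $F$, which gives the general statement. □

### B.7 Proof of Theorem 4

For $t\ge3$, let $R_t$ be the bouquet of $t$ cycles of length $t$.

**Lemma 12 (Long cycles force a bouquet).** *If $F$ is connected and $\rho_{3t^2}(F)\ge t$, then $R_t$ is a minor of $F$.*

*Proof.* Take a spanning tree and $t$ further edges whose fundamental cycles are independent modulo cycles of length at most $3t^2$. This subgraph has cycle rank $t$ and girth greater than $3t^2$. After repeatedly deleting leaves, it is a subdivision of a connected multigraph of minimum degree at least three. That multigraph has at most $3t-3$ edges.

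The edges that represent paths of length less than $t$ form a forest, by the girth bound. Extend them to a spanning tree and contract its paths to one vertex. The remaining $t$ paths become cycles of length at least $t$ through that vertex. □

Suppose $\mathcal F$ omits a bouquet. Every bouquet is a minor of some $R_t$, so $\mathcal F$ omits some $R_t$. By Lemma 12, every component of every member has $\rho_{3t^2}<t$. Theorem 3 gives the first part.

Now suppose $\mathcal F$ contains every bouquet. For real functions $g_1,\dots,g_q$ on a finite set, the sums $\sum_v\prod_i g_i(v)^{k_i}$ determine the multiset of vectors $(g_1(v),\dots,g_q(v))$, by polynomial interpolation. Take the $g_i$ to be rooted homomorphism counts of cycles and trees. Each sum then counts homomorphisms from a tree or from a bouquet with a tree attached at its center. By (F3), finitely many such $g_i$ determine $\sigma$ on any two given graphs.

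If $\mathcal F$ is leaf-closed, it contains all these patterns, so $\equiv_{\mathcal F}$ implies equality of $\Sigma$. For two regular graphs, cycles alone suffice: the minors $K_1,K_2\in\mathcal F$ determine the order and degree, and hence the stable colors. Iterates of regular graphs are regular. In either case, equivalence at every depth gives equal $\Sigma$ at every depth, and Theorem 2 gives an isomorphism. □
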